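\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bookbox}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\begin{document}
\title{The LADDER Algorithm: Nearly Optimal Regret on Every Data Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds for nonparametric stream classification usually describe the
hardest stream of a given dimension, and can be polynomially too large for the
stream at hand. We compare a learner instead with the minimax regret of an
oracle that is told all the data points and the Lipschitz constant in advance.
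We introduce LADDER, a parameterless ball-covering algorithm for arbitrary
metric spaces. On every stream of length $T$, its regret against Lipschitz
classifiers is at most $(\ln T)^{1/2+o(1)}$ times that of the oracle. In
Euclidean spaces of any dimension the factor is $O(\sqrt{\ln T})$. We also
prove that, in general metric spaces, every learner loses a factor
$\Omega(\sqrt{\ln T/\ln\ln T})$. Hence the exponent $1/2$ is optimal, and no
constant factor is achievable. For streams of metric dimension $d>2$, the
analysis improves the $T^{(d+1)/(d+2)}$ bound of De Rosa, Orabona and
Cesa-Bianchi to the minimax rate $T^{1-1/d}$ and removes their factor $2^d$.
\end{abstract}

\section{Introduction}
A stream classifier must shape its model before it knows where the data will
fall. De Rosa, Orabona and Cesa-Bianchi~\cite{abacoc} do this by covering the
observed points with shrinking balls. On any stream of metric dimension $d$,
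their BASE algorithm has regret of order $(2^d+L)T^{(d+1)/(d+2)}$ against
$L$-Lipschitz classifiers. Chaining methods attain the smaller rate $T^{1-1/d}$
for $d>2$~\cite{cggg,lgw}, which is optimal in the worst case.

Dimension, however, is a coarse description of a stream. Take $\sqrt T$ points
at mutual distance $1$, and let $L=1$. If the points are visited equally often,
regret of order $T^{3/4}$ is unavoidable, so no bound based only on covering
numbers can be smaller. If all but one of them are visited only once, regret
$O(\sqrt T)$ is possible.

The exact difficulty of a sequence of points is the minimax regret $V_L$ of a
learner that receives the whole sequence, and $L$, before predicting. Every
valid regret bound that does not depend on the labels is at least $V_L$. In
this paper we determine, up to lower-order factors, how close to $V_L$ a
streaming learner can stay on all streams at once. The answer is a factor
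$(\ln T)^{1/2+o(1)}$.

Our algorithm passes each example through a sequence of increasingly large
balls and adds up their local corrections. A ball that has received many
examples forwards later ones to a separate cover, reserved for crowded regions.
This rule bounds the regret by a sum, over scales, of weighted packing numbers.
To compare the sum with $V_L$, we construct a random Lipschitz function that
correlates with random labels at many scales simultaneously. For the lower
bound, an adversary joins up the space after seeing the labels, so that
different scales do not compete for the slope of the comparator.

Section~\ref{s:rel} reviews earlier work and Section~\ref{s:set} fixes the
setting. Section~\ref{s:alg} gives the algorithm and the results.
Sections~\ref{s:proofs} and~\ref{s:low} prove the upper and lower bounds, and
Section~\ref{s:end} lists what remains open.

\section{Related Work}\label{s:rel}
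Four lines of research bear on our results.

\noindent\textbf{Ball-covering learners} were studied in~\cite{hm,ko,abacoc}.
Kuzborskij and Cesa-Bianchi~\cite{kc} use hierarchical nets to adapt to local
regularities, keeping the worst-case exponent $(d+1)/(d+2)$ for
classification. Our covers are a variant of such nets; see also~\cite{kl}.

\noindent\textbf{Chaining} gives the worst-case rates, both
nonconstructively~\cite{rst} and algorithmically~\cite{gg,cggg}. The algorithm
closest to ours is that of Liautaud, Gaillard and Wintenberger~\cite{lgw},
which sums local predictors along a dyadic tree in $\mathbb R^d$ and adapts to
the smoothness of the comparator. We borrow this additive architecture.
Learning magnitudes separately from directions follows~\cite{co}.

\noindent\textbf{Regret bounded by empirical Rademacher complexity}, which here
equals $V_L$, was studied by Foster, Rakhlin and Sridharan~\cite{frs}. They
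relate it to decoupling inequalities, mainly for linear classes. For Lipschitz
classes, knowing the points in advance is known not to improve the worst-case
rate essentially~\cite{rxz}. To our knowledge, neither the upper nor the lower
bound on the stream-by-stream ratio proved here has been published.

\noindent\textbf{Random matching.} The quantity $V_L$ is a relative of the
Wasserstein error of an empirical measure, for which multiscale estimates
appear in~\cite{wb,bo}. Adding random bumps until the gradient becomes large is
the method behind the lower bound of Ajtai, Koml\'os and
Tusn\'ady~\cite{akt,tal}, and Lemma~\ref{l:hilbert} is a version of it. To
extend it to arbitrary metrics we use exponential radii~\cite{bartal},
Lipschitz partitions of unity~\cite{ln}, and a merge-and-reduce
recursion~\cite{bs}. Our lower bound uses diamond graphs and their quadratic
identity~\cite{nr}.

\section{Problem Setting}\label{s:set}
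Let $(\X,\rho)$ be a metric space of diameter at most $1$. In round $t$ the
learner sees $x_t\in\X$, predicts $1$ with probability $p_t$, and then sees
$y_t\in\{0,1\}$. Its mistake probability is $\ell_t(p_t)=|p_t-y_t|$. Let $\F_L$
be the class of $L$-Lipschitz functions $f:\X\to[0,1]$. As in~\cite{abacoc},
the stream is arbitrary and the regret is
\[
R_L(T)=\sum_{t=1}^T\ell_t(p_t)-\inf_{f\in\F_L}\sum_{t=1}^T\ell_t(f(x_t)).
\]
The set $S=\{x_1,\dots,x_T\}$ has metric dimension $d$, with constant $C_S$, if
for each $\epsilon\le1$ it is covered by at most $C_S\epsilon^{-d}$ balls of
radius $\epsilon$.

Our benchmark is
\[
V_L=V_L(x_1,\dots,x_T)=\E\sup_{f\in\F_L}\sum_{t=1}^T\sigma_tf(x_t),
\]
where the $\sigma_t$ are independent uniform signs. This is exactly the minimax
value of $R_L(T)$ when $L$ and $x_1,\dots,x_T$ are known and the labels are
adversarial~\cite[Ch.~8]{cl}. The constant functions and Khintchine's
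inequality $\E|\sum_{t\le n}\sigma_t|\ge\sqrt{n/2}$ give $V_L\ge\sqrt{T/8}$.
A real Lipschitz function on a subset extends to the whole space with the same
constant (McShane's theorem), and can then be clipped to $[0,1]$. So $V_L$
depends only on the distances between the $x_t$.

Throughout, $c$ denotes a positive universal constant whose value may change.

\section{Multiscale Ball Covering}\label{s:alg}
\subsection{The LADDER Algorithm}
Let $r_k=16^{-k}$ and $k_t=\lceil\log_2(t+1)\rceil$. For each \emph{scale}
$k\ge0$ and \emph{class} $j\ge0$, LADDER (Algorithm~\ref{a:ladder}) keeps a
list $Q_{k,j}$ of closed balls of radius $r_k$, initially empty. A ball $v$ has
a center $z_v$ and a visit counter $n_v$. The first $32^{2(j+1)}$ visits to a
ball of class $j$ are \emph{early} and the others are \emph{late}. The ball has
one \emph{unit} for each kind of visit, and each unit $e$ holds a weight
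$w_e\in[-1,1]$. Each scale has a multiplier $\beta_k$. All these numbers start
at zero.

\begin{algorithm}[h]
\caption{LADDER, round $t$}\label{a:ladder}
\begin{algorithmic}[1]
\State Receive $x_t$; set $z=x_t$ and $j=0$
\For{$k=k_t,k_t-1,\dots,0$}
\State If no ball of $Q_{k,j}$ contains $z$, add one centered at $z$
\State Let $v_k$ be the oldest ball of $Q_{k,j}$ containing $z$; increment $n_{v_k}$
\State Let $e_k$ be the early or late unit of $v_k$, according to this visit
\State Set $z=z_{v_k}$; if the visit is late, set $j=j+1$
\EndFor
\State Set $h_t=(w_{e_0},\dots,w_{e_{k_t}},0,\dots)$ and $q_t=\langle\beta,h_t\rangle$
\State Let $p_t$ be $q_t$ clipped to $[0,1]$; predict, and receive $y_t$
\State Set $g_t=1$ if $y_t=1$ and $q_t<1$; $g_t=-1$ if $y_t=0$ and $q_t>0$; otherwise $g_t=0$
\State Add $g_th_t/\sqrt{t(k_t+1)}$ to $\beta$ and project onto the Euclidean ball of radius $2$
\State For each $k$, add $g_t/\sqrt n$ to $w_{e_k}$ and clip to $[-1,1]$, where this is the $n$-th use of $e_k$
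\end{algorithmic}
\end{algorithm}

The algorithm accesses the space only through distances. Round $t$ takes
$O(t\ln t)$ operations by exhaustive search.

\bookbox{\begin{theorem}\label{t:up}
For every metric space of diameter at most $1$, every stream of length
$T\ge16$, and all $0<L\le T^2$ simultaneously, LADDER satisfies
\[
R_L(T)\le c\,\kappa_T\sqrt{\ln T}\;V_L(x_1,\dots,x_T),
\qquad \kappa_T=e^{c(\ln\ln\ln T)^2}=(\ln T)^{o(1)}.
\]
If $S$ is isometric to a subset of a Hilbert space, the bound holds with
$\kappa_T=1$.
\end{theorem}}

The range of $L$ includes every case in which the bound of~\cite{abacoc} is
nontrivial. The next result shows that the exponent $1/2$ cannot be lowered.

\bookbox{\begin{theorem}\label{t:low}
For every sufficiently large $T$ there is a finite metric space of diameter at
most $1$ with the following property. For every learner, even one that knows
the space, $T$, and $L=1$, some stream has
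\[
R_1(T)\ge c\sqrt{\frac{\ln T}{\ln\ln T}}\;V_1(x_1,\dots,x_T).
\]
If the learner has internal randomness, $R_1(T)$ is its expected regret.
\end{theorem}}

The analysis also recovers the minimax rate for $d>2$ in any metric space,
without knowledge of $d$ or $C_S$.

\begin{corollary}\label{c:dim}
In the setting of Theorem~\ref{t:up}, if $S$ has metric dimension $d>2$, then
\[
R_L(T)\le\frac{c\,d}{d-2}\,L\,C_S^{1/d}\,T^{1-1/d}+c\sqrt{T\ln T}.
\]
If $d\le2$, then $R_L(T)\le c(1+L\sqrt{C_S})\sqrt T\ln T$.
\end{corollary}

\section{Proofs}\label{s:proofs}
We use the standard bound for projected online gradient ascent~\cite{zink}. On
a closed convex set of diameter $D$ in a Hilbert space, with nonincreasing
steps $\eta_t$ and reward vectors $a_t$, the regret after $n$ rounds is at most
\begin{equation}\label{e:ogd}
\frac{D^2}{2\eta_n}+\frac12\sum_{t\le n}\eta_t\|a_t\|^2 .
\end{equation}

Fix the stream and $L\le T^2$. Let $k_*$ be the least $k\ge0$ with $Lr_k\le1$,
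so that $k_*\le k_T$. Let $n(z,r)$ count the rounds $t\le T$ with
$\rho(x_t,z)\le r$. Define
\[
\Pi_k=\max_Z\sum_{z\in Z}\sqrt{n(z,r_k/15)},\qquad
\Psi=\sum_{k=k_*}^{k_T}Lr_k\Pi_k ,
\]
where $Z$ ranges over subsets of $S$ with pairwise distances greater than
$r_k/2$. Since $r_{k_t}\le(t+1)^{-4}$,
\begin{equation}\label{e:fine}
\sum_{t\le T}\min\{1,Lr_{k_t}\}\le\int_0^\infty\min\{1,T^2s^{-4}\}\,ds\le2\sqrt T .
\end{equation}
We first bound the regret by $\Psi$, and then $\Psi$ by $V_L$.

\subsection{From regret to packings}
\begin{lemma}\label{l:traffic}
After round $T$,
$\sum_{k\ge k_*}Lr_k\sum_j\sum_{v\in Q_{k,j}}\sqrt{n_v}\le c(\Psi+\sqrt T)$.
\end{lemma}
\begin{IEEEproof}
Let $\Sigma=\sum_{k\ge k_*}Lr_k\sum_j32^j|Q_{k,j}|$. Give each visit to a ball
of $Q_{k,j}$, $k\ge k_*$, the charge $Lr_k32^{-j}$. Since
$\sqrt{n_v}\le32^j+32^{-j}n_v$, the left side is at most $\Sigma$ plus the
total charge. Early visits have total charge at most $32^2\Sigma$.

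Within a round, the charge is multiplied by $16$ after an early visit and by
$1/2$ after a late one. Hence a maximal run of late visits costs at most $32$
times the preceding early visit, or at most $2Lr_{k_t}$ if it opens the round.
By~\eqref{e:fine}, the total charge is at most $c(\Sigma+\sqrt T)$.

It remains to show $\Sigma\le2\Psi$. We claim that every $v\in Q_{k,j}$ has
$n(z_v,r_k/15)\ge32^{2j}$. Consider the round $t$ that created $v$. The step at
scale $l$ moves $z$ by at most $r_l$, and $\sum_{l>k}r_l=r_k/15$. For $j=0$,
the point $x_t$ proves the claim. For $j\ge1$, the round made a late visit to a
ball of class $j-1$ at some scale $k'>k$. That ball has more than $32^{2j}$
visitors, all within $\sum_{l\ge k'}r_l$ of its center, and its center is
within $\sum_{k<l<k'}r_l$ of $z_v$. This proves the claim.

Now scan the centers of scale $k$ by decreasing class, and select a center if
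it is farther than $r_k/2$ from all those already selected. Each center of
$Q_{k,j}$ is within $r_k/2$ of a selected center of class at least $j$. No two
centers of $Q_{k,j}$ share such a selected center, since they are more than
$r_k$ apart. Therefore
$\sum_j32^j|Q_{k,j}|\le2\sum_{z\text{ selected}}32^{\mathrm{class}(z)}\le2\Pi_k$.
\end{IEEEproof}

\begin{lemma}\label{l:regret}
$R_L(T)\le c(\Psi+\sqrt{T\ln T})$.
\end{lemma}
\begin{IEEEproof}
Checking the cases in the definition of $g_t$ gives
\begin{equation}\label{e:lin}
\ell_t(p_t)-\ell_t(u)\le g_t(u-q_t)\qquad\text{for all }u\in[0,1].
\end{equation}
Fix $f\in\F_L$. Let $\alpha_k=0$ for $k<k_*$, $\alpha_{k_*}=1$, and
$\alpha_k=Lr_{k-1}$ for $k>k_*$. Then $\|\alpha\|_2\le2$.

Let $e$ be a unit of a ball $v$ of scale $k\ge1$. Because the oldest covering
ball is always chosen, all rounds that use $e$ continue to the same ball $v'$,
and $\rho(z_v,z_{v'})\le r_{k-1}$. For units of scale $k>k_*$ put
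$w_e^*=(f(z_v)-f(z_{v'}))/\alpha_k$. At scale $k_*$ put $w^*_e=f(z_v)$, and at
the remaining scales put $w_e^*=0$. All these numbers lie in $[-1,1]$.

The sum $u_t=\sum_{k\le k_t}\alpha_kw^*_{e_k}$ telescopes to $f(z_{v_{k_t}})$
if $k_t\ge k_*$, and is $0$ otherwise. In both cases $u_t\in[0,1]$ and
$|u_t-f(x_t)|\le\min\{1,Lr_{k_t}\}$. By~\eqref{e:fine} and~\eqref{e:lin}, the
regret against $f$ is at most $2\sqrt T$ plus
\[
\sum_tg_t(u_t-q_t)=\sum_t\langle\alpha-\beta,g_th_t\rangle
+\sum_k\alpha_k\sum_{t:k_t\ge k}g_t(w^*_{e_k}-w_{e_k}),
\]
where $\beta$, $e_k$ and $w$ have their values in round $t$.
By~\eqref{e:ogd}, the first sum is at most $9\sqrt{T(k_T+1)}$, and a unit used
$n$ times has regret at most $3\sqrt n$. So a ball $v$ of scale $k$ contributes
at most $6\alpha_k\sqrt{n_v}$ to the second sum.

For $k\ge1$ we have $\alpha_k\le16Lr_k$, and Lemma~\ref{l:traffic} applies.
Scale $0$ has at most one ball per class and at most $k_T+1$ classes, so it
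contributes at most $6\sqrt{T(k_T+1)}$.
\end{IEEEproof}

\subsection{From packings to the benchmark}
In this subsection distances are measured in the metric $L\rho$. For each
$k_*\le k\le k_T$ fix a maximizer $Z$ in $\Pi_k$. Each of its points defines a
\emph{site} $i$, with center $z_i$ and size $s_i=Lr_k/12\le1/12$. Sites of
larger size are called \emph{coarser}. Distinct sites of the same size $s$ have
centers more than $6s$ apart. Let $A_i$ be the set of rounds with $x_t$ within
$0.8s_i$ of $z_i$, so that $\Psi=12\sum_is_i\sqrt{|A_i|}$. Let $K=2^q$ be the
least power of two exceeding both $k_T$ and a sufficiently large universal
constant. There are at most $K$ sizes, and $K\le c\ln T$.

Give the sites independent uniform signs $\ve_i$. For $\Lambda\ge1$, call a
family of sites \emph{$\Lambda$-realizable} if each member $i$ has
\begin{itemize}
\item a deterministic function $\Theta_i:S\to[0,s_i]$, equal to $s_i$ within
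distance $s_i$ of $z_i$ and to $0$ beyond distance $2s_i$, and
\item an event $E_i$ with $\Pr(E_i)\ge1/2$, determined by the signs of the
other members,
\end{itemize}
such that $F=\sum_i\ve_i\one_{E_i}\Theta_i$ is $\Lambda$-Lipschitz for every
choice of signs.

\begin{lemma}\label{l:haar}
There are a family $\mathcal I$ of sites and weights $b_i\ge0$ such that
$\Psi\le c(\sqrt T+\sum_{\mathcal I}b_i)$, and
$\sum_{\mathcal J}b_i\le c\Lambda V_L$ for every $\Lambda$-realizable
$\mathcal J\subseteq\mathcal I$.
\end{lemma}
\begin{IEEEproof}
\emph{A nested family.} From fine to coarse, let $D_i$ be the union of $A_i$
and all finer $D_j$ that meet $A_i$. By induction, the points of $D_i$ lie
within $0.8s_i+2s_i/16\le s_i$ of $z_i$. In particular, the sets of sites of
equal size are disjoint. Also, a finer $D_j$ that meets $D_i$ is contained in
it. Indeed, if $D_j$ misses $A_i$, it meets a finer $D_{j'}$ that meets $A_i$.
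By induction these two sets are nested, which forces $D_j\subseteq D_{j'}$.

Put $m_i=|D_i|$ and $b_i=s_i\sqrt{m_i}$. The parent of $j$ is the finest
coarser site $i$ with $D_j\subseteq D_i$, or a common root if there is none.
Group the sites by parent and size, and sort each group by decreasing $m_i$.
Let $\mathcal I$ consist of the sites in even positions, and let $i'$ be the
predecessor of $i\in\mathcal I$ in its group.

The weight of a group is at most that of its first member plus twice that of
its members in $\mathcal I$. The first members of the groups with parent $i$
weigh at most $\sum_{h\ge1}16^{-h}b_i=b_i/15$ in total, and those under the
root weigh at most $\sqrt T$. Thus
$\frac{14}{15}\sum_ib_i\le\sqrt T+2\sum_{\mathcal I}b_i$, which gives the first
claim.

\emph{Coupling the signs.} For $i\in\mathcal I$ define
\[
\phi_i=\frac{1}{\sqrt{m_i}}\one_{D_i}-\frac{\sqrt{m_i}}{m_{i'}}\one_{D_{i'}}\in\mathbb R^T .
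\]
Each $\phi_i$ sums to zero and has $\|\phi_i\|^2\le2$. Vectors of sites of
equal size have disjoint supports. A coarser vector is constant on the support
of a finer one, because paired sites have the same parent. So the $\phi_i$ are
orthogonal.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^T$. Obtain $\gamma_i$
by adding independent Gaussian noise to $\langle\phi_i,\zeta\rangle/4$ so that
its variance is $1$. The $\gamma_i$ are independent, and we may take
$\sigma_t=\operatorname{sign}\zeta_t$ and $\ve_i=\operatorname{sign}\gamma_i$.
The covariances $u_{it}=\E\gamma_i\zeta_t=\phi_i(t)/4$ satisfy
$\sum_iu_{it}^2\le1/8$ by Bessel's inequality.

Fix $i\in\mathcal J$ and $t$ with $\Theta_i(x_t)>0$. Then $t\notin D_{i'}$, so
$0\le u_{it}\le1/4$. Write $\zeta_t=u_{it}\gamma_i+\eta+N$, where
$\eta=\sum_{j\ne i}u_{jt}\gamma_j$. The Gaussian $N$ is independent of all the
$\gamma_j$ and has variance in $[7/8,1]$. By the symmetry of $\gamma_i$,
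\[
\E\bigl[\sigma_t\ve_i\mid(\gamma_j)_{j\ne i}\bigr]
=\Pr\bigl(|\eta+N|\le u_{it}|\gamma_i|\ \big|\ \eta\bigr)
\ge c\,u_{it}\one\{|\eta|\le1\}.
\]
Since $\Pr(|\eta|>1)\le1/8$ and $\Pr(E_i)\ge1/2$, we get
$\E[\sigma_t\ve_i\one_{E_i}]\ge c\,u_{it}\ge0$. Keeping only the terms with
$t\in D_i$ gives $\E\sum_t\sigma_tF(x_t)\ge c\sum_{\mathcal J}b_i$.

Finally, at each point at most one $\Theta_i$ of each size is nonzero, so
$|F|\le1/2$. Hence $1/2+F/\Lambda$ extends to a member of $\F_L$, and the
second claim follows.
\end{IEEEproof}

\begin{lemma}\label{l:hilbert}
If $S$ lies in a Hilbert space, every family of sites is
$c\sqrt K$-realizable.
\end{lemma}
\begin{IEEEproof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. Let $\Theta_i(x)=s_i\chi(\|x-z_i\|/s_i)$. For a constant $c_0$
depending only on $\chi$, the gradient $\nabla\Theta_i$ has norm at most $c_0$
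and is $(c_0/s_i)$-Lipschitz.

From coarse to fine, let $F_i$ be the part of $F$ due to sites coarser than
$i$, and let $E_i=\{\|\nabla F_i(z_i)\|\le2c_0\sqrt K\}$. The vector
$\nabla F_i(z_i)$ is a sum of at most $K$ martingale differences of norm at
most $c_0$. So $\Pr(E_i)\ge3/4$ by Chebyshev's inequality.

Given $x$, take the finest $i$ such that $E_i$ holds and $\|x-z_i\|\le2s_i$. If
there is none, $\nabla F(x)=0$. Otherwise
$\nabla F(x)=\nabla F_i(x)+\ve_i\nabla\Theta_i(x)$. The segment from $x$ to
$z_i$ meets at most one support of each coarser size, so
$\|\nabla F_i(x)-\nabla F_i(z_i)\|\le2c_0\sum_{h\ge1}16^{-h}\le c_0$. Thus
$\|\nabla F\|\le2c_0\sqrt K+2c_0$ everywhere.
\end{IEEEproof}

In a general metric, the slopes of the bumps can add up in some direction
whatever their signs are. We therefore repeatedly replace a partial sum by an
interpolation of its values at a few centers. Those values do enjoy
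cancellation.

\begin{lemma}\label{l:general}
In any metric space, every family of sites with nonnegative weights has a
subfamily that carries at least a fraction $1/(2q)$ of the weight and is
$\Lambda$-realizable with $\Lambda=e^{c\ln^2q}\sqrt K$.
\end{lemma}
\begin{IEEEproof}
Embed $S$ isometrically in the normed space $\ell_\infty^{|S|}$. The
\emph{slope} of a map $h$ at $x$ is $\limsup_{y\to x}\|h(y)-h(x)\|/\|y-x\|$.
A map between normed spaces whose slope is everywhere at most $a$ is
$a$-Lipschitz. Set $J=10q$ and $M=5J^2$.

\emph{Step 1: nested balls.} Keep only the scales $k$ in the heaviest residue
class modulo $q$. Distinct sizes now differ by a factor of at least $16^q=K^4$.
Draw independent standard exponential variables $\xi_i$. Let the \emph{core}
$C_i$ and the \emph{ball} $B_i$ be the closed balls around $z_i$ of radii
$s_i(1+\xi_i/J)$ and $s_i(1+(\xi_i+1)/J)$.

A \emph{neighbor} of $i$ is a coarser site $j$ with $\|z_i-z_j\|\le2.5s_j$.
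Every $j$ reachable from $i$ by a chain of neighbors has $\|z_i-z_j\|\le3s_j$,
so there is at most one such $j$ of each size. Call $i$ \emph{defective} if at
least one of the following holds:
\begin{enumerate}
\item $\xi_i>J-1$;
\item for some neighbor $j$, the distance $\|z_i-z_j\|$ is within $3s_i$ of the
radius of $C_j$ or of $B_j$;
\item the list of neighbors $j$ with $z_i\in B_j$, ordered by size, has $J$
consecutive entries with $z_i\notin C_j$.
\end{enumerate}
The first event has probability $e^{1-J}$. The radii of $j$ have density at
most $J/s_j$, so the second has probability at most $24JK^{-4}$. Given
$z_i\in B_j$, memorylessness shows that $z_i\in C_j$ with probability at least
$1/e$, independently over $j$. So the third has probability at most
$K(1-1/e)^J\le K^{-5}$. The total is at most $K^{-2}$.

Delete $i$ if it, or a site reachable from it, is defective. Each site survives
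with probability at least $1/2$. Fix radii for which at least half of the
weight survives, and consider only survivors from now on.

Each $B_i$ has radius at most $2s_i$, and balls of equal size are disjoint. If
$j$ is coarser than $i$, then $B_i$ is disjoint from $B_j$, or lies in
$B_j\setminus C_j$, or lies in the interior of $C_j$. In the last two cases $j$
is an \emph{ancestor} of $i$. Let the \emph{layer} $\lambda(i)\le K$ be one
plus the number of ancestors whose core contains $B_i$. Layers do not decrease
from an ancestor to a descendant. Moreover:
\begin{itemize}
\item[(a)] A point lies in at most $J$ balls of any one layer. This follows by
applying condition 3 to the finest of them.
\item[(b)] If $l<\lambda(i)$, then $B_i$ lies in the interior of $C_j$ for an
ancestor $j$ of layer $l$. Every other ball of layer $l$ that meets $C_j$
belongs to an ancestor of $j$, since finer balls meeting $C_j$ have larger
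layers.
\end{itemize}

\emph{Step 2: interpolation.} Let $\psi_i$ be a $[0,1]$-valued,
$(J/s_i)$-Lipschitz function equal to $1$ on $C_i$ and to $0$ off $B_i$. Put
$\omega_i=\psi_i\prod_j(1-\psi_j)$, the product being over the ancestors of $i$
in its own layer. Then $\omega_i$ is $(2J/s_i)$-Lipschitz. The sum
$\Omega_l=\sum_{\lambda(i)=l}\omega_i=1-\prod_{\lambda(i)=l}(1-\psi_i)$ lies in
$[0,1]$ and equals $1$ on the cores of layer $l$. Define the linear operator
\[
P_lh=(1-\Omega_l)h+\sum_{\lambda(i)=l}\omega_i\,h(z_i),
\]
which is the identity if the layer is empty. It has three properties.

(P1) \emph{For maps into any normed space, $P_l$ multiplies the Lipschitz
constant by at most $M$.} Indeed,
\[
P_lh(y)-P_lh(x)=(1-\Omega_l(y))(h(y)-h(x))
+\sum_{\lambda(i)=l}(\omega_i(y)-\omega_i(x))(h(z_i)-h(x)).
\]
For $y$ near $x$, only the at most $J$ balls containing $x$ contribute, and for
them $\|z_i-x\|\le2s_i$. The factor is at most $1+4J^2\le M$.

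(P2) \emph{Let $\lambda(j)=l$, and suppose $|h(z_{j'})-h(z_j)|\le as_{j'}$ for
all ancestors $j'$ of $j$ in layer $l$. Then $P_lh$ has slope at most $2J^2a$
in the interior of $C_j$.} Indeed, by (b), on $C_j$ we have
$P_lh=h(z_j)+\sum_{j'}\omega_{j'}\,(h(z_{j'})-h(z_j))$, with at most $J$ terms.

(P3) \emph{Call $h$ an $i$-bump if $0\le h\le s_i$, $h=s_i$ on $C_i$, and $h=0$
off $B_i$. If $l>\lambda(i)$, then $P_l$ maps $i$-bumps to $i$-bumps.} Indeed,
$P_lh(x)$ is a convex combination of $h(x)$ and the values $h(z_j)$ with
$x\in B_j$ and $\lambda(j)=l$. Such a $j$ is neither $i$ nor an ancestor of
$i$. So $B_j\subseteq C_i$ if $x\in C_i$, and $B_j\cap B_i=\emptyset$ if
$x\notin B_i$.

\emph{Step 3: merging layers.} For
$0\le\tau\le\bar\tau=\lfloor\log_2q\rfloor+1$, let
$n_\tau=2^{q-\lfloor q2^{-\tau}\rfloor}$. Then $n_0=1$, $n_{\bar\tau}=K$, and
$n_\tau/\sqrt{n_{\tau-1}}\le\sqrt{2K}$. Partition $\{1,\dots,K\}$ into
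intervals of length $n_\tau$, the \emph{blocks} of order $\tau$. Define
\begin{equation}\label{e:rec}
G_{\{l\}}=\sum_{\lambda(i)=l}\ve_is_i\psi_i,\qquad
G_I=\sum_{I'}P_{1+\max I'}\,G_{I'},
\end{equation}
where $I$ has order $\tau\ge1$ and $I'$ ranges over its sub-blocks of order
$\tau-1$. By (P3), $G_I=\sum_{\lambda(i)\in I}\ve_i\Theta_{i,I}$ for
deterministic $i$-bumps $\Theta_{i,I}$.

View $G_I$ as a map into the space $L^2$ of functions of the signs. Its
Lipschitz constant is at most
\[
a_\tau=J^2M^\tau\sqrt{n_\tau}.
\]
For $\tau=0$ this follows from (a). The induction step follows from (P1),
because different sub-blocks use different signs and are therefore orthogonal.

Let $E_i$ be the event that
\begin{equation}\label{e:good}
|G_I(z_{j'})-G_I(z_j)|\le Ja_\tau s_{j'}
\end{equation}
for every $\tau$, every block $I$ of order $\tau$, and all ancestors $j,j'$ of
$i$ in layer $1+\max I$ with $j'$ coarser than $j$. This event involves only
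signs in layers below $\lambda(i)$. Each difference in~\eqref{e:good} is a
Rademacher sum with $L^2$ norm at most $2a_\tau s_{j'}$. Hoeffding's inequality
gives $\Pr(E_i^c)\le2(\bar\tau+1)K^2e^{-J^2/8}\le1/2$.

\emph{Step 4: the Lipschitz constant.} Fix the signs, and call $i$ \emph{alive}
if $E_i$ holds. Ancestors of alive sites are alive. Let
$F_I=\sum_{\lambda(i)\in I}\ve_i\one_{E_i}\Theta_{i,I}$. By linearity, these
functions obey the recursion in~\eqref{e:rec}. Let $\Lambda_\tau$ be their
largest Lipschitz constant at order $\tau$, so that $\Lambda_0\le J^2$.

Fix $I$ of order $\tau\ge1$ and a point $x$. If no alive ball contains $x$,
then $F_I$ vanishes near $x$. Otherwise let $i$ be the finest alive site with
$x\in B_i$. We bound the slope at $x$ of each term $P_lF_{I'}$, where
$l=1+\max I'$.
\begin{itemize}
\item If $\min I'>\lambda(i)$, then by (P3) the term is supported on alive
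balls that miss $x$. Its slope is zero.
\item If $l<\lambda(i)$, take the ancestor $j$ given by (b). Let $z$ be the
center of $j$ or of one of its ancestors in layer $l$. Any ball with layer in
$I'$ that contains $z$ belongs to an ancestor of $i$, and so is alive. Hence
$F_{I'}(z)=G_{I'}(z)$. By~\eqref{e:good} and (P2), the slope is at most
$2J^3a_{\tau-1}$.
\item Any other $I'$ contains $\lambda(i)$ or $\lambda(i)-1$. There are at most
two of these, and by (P1) each has slope at most $M\Lambda_{\tau-1}$.
\end{itemize}
Consequently,
\[
\Lambda_\tau\le2M\Lambda_{\tau-1}+2J^3a_{\tau-1}\frac{n_\tau}{n_{\tau-1}}
\le2M\Lambda_{\tau-1}+3J^5M^{\tau-1}\sqrt K .
\]
By induction, $\Lambda_\tau\le J^5(3M)^\tau\sqrt K$. Taking $\tau=\bar\tau$ and
$\Theta_i=\Theta_{i,\{1,\dots,K\}}$ proves the lemma.
\end{IEEEproof}

We can now assemble the upper bounds.

\begin{IEEEproof}[Proof of Theorem~\ref{t:up}]
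Apply Lemma~\ref{l:general} to the family $\mathcal I$ of Lemma~\ref{l:haar}.
This gives $\Psi\le c\sqrt T+c\,q\,e^{c\ln^2q}\sqrt K\,V_L$. In a Hilbert
space, Lemma~\ref{l:hilbert} gives $\Psi\le c\sqrt T+c\sqrt K\,V_L$ instead.
Now use Lemma~\ref{l:regret} together with $V_L\ge\sqrt{T/8}$, $K\le c\ln T$
and $\ln q\le\ln\ln\ln T+c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{c:dim}]
A set $Z$ in the definition of $\Pi_k$ has at most $C_S(4/r_k)^d$ points, and
the balls of radius $r_k/15$ around them are disjoint. Put $r=4(C_S/T)^{1/d}$.
By Cauchy--Schwarz, $\Pi_k\le T\min\{1,(r/r_k)^{d/2}\}$. For $d>2$, the terms
of $\Psi$ decay geometrically on both sides of $r_k=r$, with ratios $1/16$ and
$16^{1-d/2}$. So $\Psi\le cLrT\,d/(d-2)$. For $d\le2$, each of the $O(\ln T)$
terms is at most $4L\sqrt{C_ST}$. Lemma~\ref{l:regret} concludes the proof.
\end{IEEEproof}

\subsection{An unknown number of classes}
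The upper bounds extend to any countable label set, with the same right-hand
sides. Let $\Delta=\{p\in\ell_2:p\ge0,\ \sum_yp(y)\le1\}$ and
$\ell_t(p)=1-p(y_t)$. The comparators are now the maps $\X\to\Delta$ that are
$L$-Lipschitz in the $\ell_2$ norm.

Keep each $w_e$ in the unit ball of $\ell_2$, and let $p_t$ be the projection
of $q_t=\sum_k\beta_kw_{e_k}$ onto $\Delta$. Let $-g_t$ be the subgradient at
$q_t$ of the convex function $\ell_t(\cdot)+\operatorname{dist}(\cdot,\Delta)$,
choosing zero for the second term when $q_t\in\Delta$. This function equals
$\ell_t$ on $\Delta$, and its value at $q_t$ is at least $\ell_t(p_t)$. So
\eqref{e:lin} holds with an inner product and $\|g_t\|\le2$. Reading products
of $g_t$ with weights as inner products, the proof of Lemma~\ref{l:regret}
changes only in its constants. All vectors that the algorithm stores are
supported on the labels seen so far.

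\section{The Price of Not Knowing the Points}\label{s:low}
This section proves Theorem~\ref{t:low}, with fresh notation. Fix an integer
$K\ge2$ and let $q=\lceil\log_2K\rceil$.

\subsection{The points}
Let $H_0$ be an edge of length $1$. Obtain $H_j$ from $H_{j-1}$ by replacing
every edge with four parallel paths, each made of two edges of length $2^{-j}$.
The set $U_j$ of new vertices has $8^j/2$ elements. Each replacement preserves
the path distance $\delta$ between old vertices, and the diameter is $1$. On
pairs $(u,\omega)$, with $u$ a vertex of $H_{Kq}$ and $\omega\in\{-1,0,1\}^K$,
define
\[
\rho\bigl((u,\omega),(u',\omega')\bigr)
=\max\Bigl\{\delta(u,u'),\ \max_l2^{-lq}|\omega_l-\omega'_l|/2\Bigr\}.
\]
For $k\le K$ let $X_k=U_{kq}\times\{\pm1\}^k$, where short strings are padded
with zeros. Stage $k$ of the stream presents each point of $X_k$ exactly
$m_k=m\,4^{(K-k)(2q+1)}$ times, for an integer $m\ge1$. It lasts
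$T_k=m_k|X_k|$ rounds. The number
\[
b=2^{-kq}|X_k|\sqrt{m_k}=\sqrt m\,2^{K(2q+1)-1}
\]
does not depend on $k$, and
\begin{equation}\label{e:mass}
2^kT_k=2\cdot2^{-kq}b^2,\qquad\text{so that}\qquad T':=\sum_kT_k\le b^2 .
\end{equation}
Given $T$, take the largest $K$ with $4^{K(2q+1)}\le T$, and then the largest
$m$ with $T'\le T$. Then $K\ge c\ln T/\ln\ln T$ and $T\le2T'$. The remaining
$T-T'\le b^2$ rounds repeat the last point.

\begin{lemma}\label{l:offline}
These points satisfy $V_1\le c\sqrt K\,b$.
\end{lemma}
\begin{IEEEproof}
Let $h$ be a $1$-Lipschitz function on the vertices of $H_{Kq}$. If $u\in U_j$
was inserted between $u'$ and $u''$, put $\hat h(u)=h(u)-(h(u')+h(u''))/2$.
Passing from $H_{j-1}$ to $H_j$ increases the average squared slope of $h$ over
the edges by exactly $4^j\operatorname{avg}_{U_j}\hat h^2$. Hence
\begin{equation}\label{e:energy}
\sum_{j\ge1}4^j\operatorname{avg}_{U_j}\hat h^2\le1 .
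\end{equation}
Let $U_0$ be the two vertices of $H_0$, with $\hat h=h$ there. Then
$h=\sum_{j\ge0}\sum_{u\in U_j}\hat h(u)\varphi_u$, where $\varphi_u$ is the
indicator of $u$ on $H_j$, extended by midpoint averaging. These functions take
values in $[0,1]$. For fixed $j\ge1$ they have disjoint supports, since each
edge of $H_j$ has only one endpoint in $U_j$.

The padding rounds add at most $b$ to $V_1$, so we ignore them. Let $Z_x$ be
the sum of the signs $\sigma_t$ over the visits to $x$. Take $f\in\F_1$,
extended to all pairs $(u,\omega)$. For $\omega\in\{\pm1\}^k$, let $f_\omega(u)$
be the average of $f(u,\cdot)$ over the completions of $\omega$ in
$\{\pm1\}^K$. On $X_k$ we have $|f(u,\omega)-f_\omega(u)|\le2^{-(k+1)q}$. So
replacing $f(u,\omega)$ by $f_\omega(u)$ changes the expected supremum by at
most $K2^{-q}b\le b$. After this replacement,
\[
\sum_{k}\sum_{(u,\omega)\in X_k}Z_{(u,\omega)}f_\omega(u)
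=\sum_k\sum_{j=0}^{kq}\sum_{\omega\in\{\pm1\}^k}\sum_{u\in U_j}
\hat f_\omega(u)\,Y_{u,\omega},
\qquad
Y_{u,\omega}=\sum_{u'\in U_{kq}}\varphi_u(u')Z_{(u',\omega)} .
\]
The terms with $j=0$ have expected supremum at most
$\sum_k2\sqrt{2^kT_k}\le cb$, by~\eqref{e:mass}.

For $j\ge1$, let $\theta_j^2$ be $4^j$ times the average of $\hat f_\omega(u)^2$
over $u\in U_j$ and $\omega\in\{\pm1\}^K$. By~\eqref{e:energy},
$\sum_j\theta_j^2\le1$. By Jensen's inequality, the corresponding average over
$\omega\in\{\pm1\}^k$ is no larger. So by Cauchy--Schwarz the remaining terms
total at most $\sum_j\theta_jW_j\le(\sum_jW_j^2)^{1/2}$, where
\[
W_j=\sum_{k:\,kq\ge j}2^{-j}\sqrt{2^k|U_j|}
\Bigl(\sum_{u\in U_j,\ \omega\in\{\pm1\}^k}Y_{u,\omega}^2\Bigr)^{1/2}
\]
does not depend on $f$. By disjointness of the supports, the inner sum has
expectation at most $T_k$. Minkowski's inequality and~\eqref{e:mass} give
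\[
(\E W_j^2)^{1/2}\le b\sum_{k:\,kq\ge j}2^{(j-kq)/2}\le4b\,2^{(j-q\lceil j/q\rceil)/2}.
\]
Hence $\sum_j\E W_j^2\le32Kb^2$, which proves the lemma.
\end{IEEEproof}

\subsection{The adversary}
\begin{IEEEproof}[Proof of Theorem~\ref{t:low}]
Call two points of $X_k$ \emph{twins} if they differ only in $\omega_k$.
Exchanging one pair of twins is an isometry of $X_1\cup\dots\cup X_k$. Indeed,
points of earlier stages have $\omega_k=0$. Any other point of $X_k$ is already
at distance at least $2^{-kq}$ from the twins because of its other coordinates,
so $\omega_k$ does not affect that distance. The adversary can therefore decide
which twin has $\omega_k=+1$ \emph{after} stage $k$.

This can be done in one fixed space. Give each pair of twins two slots, and let
$o_k$ be an assignment of the twins of stage $k$ to their slots. We have just
seen that the distances among slots of stages $1,\dots,k$ depend only on
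$(o_1,\dots,o_{k-1})$. For $k=1,\dots,K$ and each such prefix, add a new copy
of the slots of stage $k$, glued to the copies of the earlier stages that the
prefix selects. Gluing is possible because two finite metrics that agree on a
nonempty intersection $A$ extend to their union by
$\rho(x,y)=\min_{a\in A}(\rho(x,a)+\rho(a,y))$. Finally, truncate all distances
at $1$. Every branch $(o_1,\dots,o_K)$ of the resulting space $\X$ is isometric
to $X_1\cup\dots\cup X_K$.

In stage $k$, present each slot of the current copy $m_k$ times. Draw all
labels independently and uniformly, and write $\sigma_t=2y_t-1$. Then choose
$o_k$ so that, in each pair, the slot with the larger sum of $\sigma_t$ receives
$\omega_k=+1$. On the final branch consider
\[
f(u,\omega)=\frac12+\frac18\sum_{l=1}^K2^{-lq}\omega_l\in[0,1].
\]
If $\omega$ and $\omega'$ first differ in position $l$, then $f$ changes by at
most $2^{-lq}/2$, while the distance is at least $2^{-lq}/2$. So $f$ extends to
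a member of $\F_1$.

Every learner has expected loss $T/2$, whereas $f$ has loss
$T/2-\sum_t\sigma_t(f(x_t)-1/2)$. Consider the contribution of stage $k$ to the
last sum. The coordinates $l<k$ were fixed before the stage and contribute zero
in expectation, and the coordinates $l>k$ vanish. Coordinate $k$ contributes
$2^{-kq}/8$ times the absolute value of a sum of $2m_k$ independent signs, for
each of the $|X_k|/2$ pairs. By Khintchine's inequality, the expected
contribution of the stage is at least $b/16$. The padding rounds contribute
zero in expectation.

Thus the expected regret is at least $Kb/16$, and some realized stream attains
this value. Every realized stream has $V_1\le c\sqrt K\,b$ by
Lemma~\ref{l:offline}. The ratio is at least
$c\sqrt K\ge c\sqrt{\ln T/\ln\ln T}$.
\end{IEEEproof}

\section{Conclusion and Future Works}\label{s:end}
One parameterless ball-covering algorithm matches, on every stream, the minimax
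regret for that stream's own points within a factor $(\ln T)^{1/2+o(1)}$. No
learner achieves a smaller power of the logarithm.

Three questions remain open. Our upper and lower bounds differ by the
lower-order factor $\kappa_T\sqrt{\ln\ln T}$. The lower bound uses a
non-Euclidean space, so it does not exclude a constant ratio in Euclidean
spaces. Finally, LADDER may keep $O(T\ln T)$ balls, more than BASE does, and we
have not tried to minimize its model size.

\end{document}
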